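\documentclass[11pt,fleqn]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\lambda}
\newcommand{\e}{\epsilon}
\newcommand{\noi}{\noindent}
\newcommand{\eprf}{\vrule height7pt width4pt depth1pt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\title{On higher eigenvalues of subsets of the Hamming cube\\ and of high-dimensional domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral proof of the whole-cube bound for binary codes uses the fact that a Hamming ball has exponentially many large eigenvalues. We show that this is forced by its first eigenvalue alone. If a subset of $\cube$ has largest eigenvalue $\la_1 \ge 2\sqrt{\beta(1-\beta)}\,n$, where $0\le\beta\le\frac12$, then at least $2^{H(\beta)n}/(70n^2)$ of its eigenvalues are at least $\sqrt{\la_1^2-4\beta(1-\beta)n^2}$. Hamming balls attain this exponent. The same method gives the optimal exponent, as $n\to\infty$, for the number of Dirichlet eigenvalues of a bounded domain in $\R^n$ below a given multiple of the first one. In high dimensions this improves the Cheng--Yang bound by an exponential factor. It implies that the ball maximizes all the ratios $\la_k/\la_1$ up to a factor $1+O(n^{-2/3})$, uniformly in $k$.
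\end{abstract}

\section{Introduction}

\noi This note is about how few large eigenvalues an induced subgraph of the Hamming cube can have. The question comes from coding theory. Samorodnitsky \cite{Sam} showed that if a connected set $B\subseteq\cube$ has a positive eigenvalue $\la$ of multiplicity $m$, with $\la^2/\la_1\ge n-2d+1$, then a binary code of length $n$ and distance $d$ has at most $2d|B|/m$ elements. For a Hamming ball this gives the whole-cube bound of OpenAI \cite{OpenAI}. The gain over the earlier argument of Friedman and Tillich \cite{FT} comes from the factor $m$, which for the ball is supplied by the action of the symmetric group.

\noi A set without symmetries has no reason to have multiple eigenvalues, but we can still count its eigenvalues above a threshold. This suggests the following question. {\it Given only $\la_1$, how many eigenvalues with large $\la^2/\la_1$ must a subset of the cube have?} {\it Our contribution}: We show that, on the exponential scale, the ball has the fewest such eigenvalues among all sets with the same $\la_1$. The proof carries over to Euclidean domains, where the corresponding question goes back to Payne, P\'olya and Weinberger \cite{PPW}.

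\noi The eigenvalues $\la_1\ge\la_2\ge\dots$ of a nonempty set $B\subseteq\cube$ are those of the adjacency matrix of the subgraph induced by $B$. Unlike in \cite{Sam}, eigenvalues are always listed and counted with multiplicities. We write $H(\beta)=-\beta\log_2\beta-(1-\beta)\log_2(1-\beta)$.

\begin{theorem}
\label{thm:cube}
Let $B$ be a nonempty subset of $\cube$, and let $0\le\beta\le\frac12$ satisfy $2\sqrt{\beta(1-\beta)}\cdot n\le\la_1$. Then
\[
\Big|\Big\{i:~\la_i\ge\sqrt{\la_1^2-4\beta(1-\beta)n^2}\Big\}\Big| ~\ge~ \frac{2^{H(\beta)n}}{70n^2}.
\]
\end{theorem}

\noi The exponent is optimal. For fixed $0<\beta<\alpha\le\frac12$, the Hamming ball of radius $\lfloor\alpha n\rfloor$ has $2^{(H(\beta)+o(1))n}$ such eigenvalues (see Lemma~\ref{lem:balls}). At the largest admissible $\beta$ the theorem implies $|B|\ge 2^{H(\beta)n}/(70n^2)$. This is the asymptotic Faber--Krahn inequality for the cube, proved in \cite{LSob} in answer to a question of \cite{FT} (see also \cite{BLL}). We are not aware of earlier results of this kind for smaller $\beta$. The closest discrete work we know is \cite{HLS}, on universal eigenvalue inequalities for subsets of $\mathbb Z^n$.

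\noi To pass to individual eigenvalues, call a sequence $k=k(n)$ {\it generic} if either $\log k/\log n\to\infty$, or there is a fixed integer $b\ge1$ with $k/n^{b-1}\to\infty$ and $k/n^b\to0$.

\begin{corollary}
\label{cor:cube}
Fix $0<\alpha'<\alpha\le\frac12$, and let $B_*$ be the Hamming ball of radius $\lfloor\alpha n\rfloor$. Let $k\le\binom{n}{\lfloor\alpha' n\rfloor}$ be generic, and let $b$ be the least integer with $k\le\binom nb$. Then, as $n\to\infty$, every $B\subseteq\cube$ with $\la_1(B)\ge\la_1(B_*)$ has at least $k$ positive eigenvalues, and
\[
\la_1^2(B)-\la_k^2(B) ~\le~ (4+o(1))\cdot b(n-b).
\]
For $B=B_*$ this holds with equality.
\end{corollary}

\noi Now let $\Omega\subset\R^n$ be a nonempty bounded open set, and let $0<\la_1\le\la_2\le\dots$ be the eigenvalues of its Dirichlet Laplacian. The role of $H$ is taken by $G(\beta)=(1+\beta)\log_2(1+\beta)-\beta\log_2\beta$.

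\begin{theorem}
\label{thm:dom}
For any nonempty bounded open set $\Omega\subset\R^n$ and any $\beta\ge0$,
\[
\Big|\Big\{i:~\la_i\le(1+2\beta)^2\la_1\Big\}\Big| ~\ge~ \frac{2^{G(\beta)n}}{700n^3}.
\]
\end{theorem}

\noi For fixed $\beta$ and $n\to\infty$, the best earlier bound we know is that of Cheng and Yang \cite{CY} (see also \cite{HH,Hermi}). It states that $\la_{k+1}/\la_1\le(1+4/n)k^{2/n}$, and so gives the exponent $\log_2(1+2\beta)$. This is smaller than $G(\beta)$ for every $\beta>0$, while $G(\beta)$ is attained by the ball (Lemma~\ref{lem:balls}). For instance, the least possible number of eigenvalues up to $9\la_1$ is $(4+o(1))^n$, where \cite{CY} gives the lower bound $(3+o(1))^n$.

\begin{corollary}
\label{cor:dom}
Let $k\ge2$, and let $b$ be the least integer with $k\le\binom{n+b}{b}$. Then, as $n\to\infty$, uniformly in $k$,
\[
\sup_\Omega\sqrt{\la_k/\la_1} ~=~ \Big(1+O\big(n^{-2/3}\big)\Big)\cdot\Big(1+\frac{2b}{n}\Big),
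\]
where the supremum is over nonempty bounded open sets in $\R^n$. If $k$ is generic, then also
\[
\sup_\Omega\sqrt{\la_k/\la_1} ~=~ 1+(1+o(1))\cdot\frac{2b}{n}.
\]
Both formulas remain true with the supremum replaced by the value for the ball.
\end{corollary}

\noi For example, if $k=\lfloor n^\gamma\rfloor$ for a fixed non-integer $\gamma>1$, then $\sup_\Omega\la_k/\la_1=1+(4\lceil\gamma\rceil+o(1))/n$. The bounds in \cite{CY} give $1+O(\log n/n)$.

\noi {\bf Discussion: Payne--P\'olya--Weinberger-type questions}.

\noi Let $\Gamma_H(\alpha,\beta)=2(\alpha-\beta)(1-\alpha-\beta)/\sqrt{\alpha(1-\alpha)}$, for $0\le\beta<\alpha\le\frac12$, be the function appearing in the whole-cube bound. By Theorem~\ref{thm:cube}, every set with $\la_1\ge2\sqrt{\alpha(1-\alpha)}\,n$ has at least $2^{H(\beta)n}/(70n^2)$ positive eigenvalues $\la$ with $\la^2/\la_1\ge\Gamma_H(\alpha,\beta)\,n$. So the tradeoff between $\Gamma_H(\alpha,\beta)$ and $H(\beta)$, which is computed in \cite{Sam} from the spectrum of the ball, holds as an inequality for all sets. We do not obtain new bounds on codes.

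\noi Ashbaugh and Benguria \cite{AB} proved that the ball maximizes $\la_2/\la_1$ exactly. This does not extend to all $k$, and the second claim of Corollary~\ref{cor:dom} needs some assumption on $k$. At $k=n+1$ the ball has $\la_k/\la_1\le1+4/n$, while a suitable cylinder has $\la_k/\la_1\ge1+(8-o(1))/n$ (see Section~\ref{sec:cor}). For $k$ of order exactly $n^b$, we do not determine the leading constant of the extremal gap in general, either in the cube or in $\R^n$.

\section{Proofs}

\noi Passing to a connected component with the same first eigenvalue can only decrease the counting functions. Hence, in bounding them from below, we assume that $B$ and $\Omega$ are connected. The arguments take place in a weighted graph whose vertices are the indices of the eigenvalues. By {\it weights} we mean numbers $w_{ij}=w_{ji}\ge0$ such that $w_{ij}=0$ whenever $\la_i=\la_j$. Terms with $\la_i=\la_j$ are omitted from sums involving $w_{ij}$.

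\begin{lemma}
\label{lem:wcube}
For a connected set $B\subseteq\cube$ there are weights with the following properties.
\begin{enumerate}
\item $\sum_j w_{ij}\le n$ for all $i$.
\item $\sum_j \frac{w_{ij}}{\la_i-\la_j}=\frac{\la_i}{2}$ for all $i$.
\item For any real unit vector $x$, writing $\mu=\sum_i x_i^2\la_i$, we have
\[
\sum_{i,j}w_{ij}x_ix_j ~\le~ \sqrt{\la_1^2-\mu^2}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:wdom}
For a connected bounded open set $\Omega\subset\R^n$ there are weights with the following properties.
\begin{enumerate}
\item $\sum_j w_{ij}=\la_i$ for all $i$.
\item $\sum_j \frac{w_{ij}}{\la_j-\la_i}=\frac n4$ for all $i$.
\item For any finitely supported real vector $x$,
\[
\sum_{i,j}w_{ij}x_ix_j ~\le~ \Big(\sum_i x_i^2\la_i\Big)^{1/2}\Big(\sum_i x_i^2(\la_i-\la_1)\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\noi The first two claims of Lemma~\ref{lem:wdom} are the classical sum rules, used in this context by Harrell and Stubbe \cite{HS}. Those of Lemma~\ref{lem:wcube} are their analogs. The third claims are the additional ingredient. The proofs of all the lemmas are given in Section~\ref{sec:rest}.

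\subsection{Proofs of Corollaries~\ref{cor:cube} and~\ref{cor:dom}}
\label{sec:cor}

\noi Besides the two theorems, we need two auxiliary facts. The first describes the balls.

\begin{lemma}
\label{lem:balls}
\begin{enumerate}
\item Fix $0<\alpha\le\frac12$, and consider the Hamming ball of radius $a=\lfloor\alpha n\rfloor$. Then $\la_1=\big(2\sqrt{\alpha(1-\alpha)}+o(1)\big)n$, and there is a sequence $\gamma_n\to4$ with the following property. For $1\le b\le a$, the number of positive eigenvalues $\la$ with $\la_1^2-\la^2<\gamma_n\, b(n+1-b)$ is at most $(n+1)\binom{n}{b-1}$. For fixed $b$ it is $O(n^{b-1})$.
\item Consider the unit ball in $\R^n$, $n\ge3$. Then $\la_1=\big(1+O(n^{-2/3})\big)n^2/4$, and for all integers $b\ge1$ and $k>\binom{n+b-1}{b-1}$,
\[
\sqrt{\la_k/\la_1} ~\ge~ 1+\frac{(n-2)b}{2\la_1}.
\]
\end{enumerate}
\end{lemma}

\noi The second replaces the theorems when $k$ is polynomial in $n$, where their polynomial factors matter.

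\begin{lemma}
\label{lem:step}
Let $E_1\le E_2\le\dots$ be a sequence which is finite or tends to infinity, let $w_{ij}$ be weights for it, and let $N(s)=|\{i:E_i\le s\}|$. Fix $z\ge E_1$. Assume that for all $i\le N(z)$ we have $\sum_j w_{ij}\le D$ and $\sum_j\frac{w_{ij}}{E_j-E_i}\ge K>0$, and that the largest eigenvalue of the matrix $(w_{ij})_{i,j\le N(z)}$ is at most $cD$. Then for any $0<\e\le1$,
\[
N\big(z-(1+2\e)D/K\big) ~\le~ \frac{4c^2}{\e^4}\cdot N(z).
\]
\end{lemma}

\noi Below, $\e>0$ is a small constant and $n$ is large. At the end of each argument we let $\e\to0$. Note that for generic $k$, in both corollaries, either $b\to\infty$, or $b$ is eventually the fixed integer from the definition of a generic sequence.

\noi {\it Corollary~\ref{cor:cube}.} Assume first that $b\to\infty$, and let $b_\pm=b\pm\lfloor\e b\rfloor$, where $(1+\e)\alpha'<\alpha$. Each of the ratios $\binom{n}{b_+}/\binom nb$ and $\binom{n}{b-1}/\binom{n}{b_--1}$ is at least $\big((n-b_+)/b_+\big)^{\lfloor\e b\rfloor}$. This is superpolynomial in $n$, as one sees by considering $b\le\sqrt n$ and $b>\sqrt n$ separately. Hence $2^{H(b_+/n)n}\ge\binom{n}{b_+}\ge70n^2k$, and Theorem~\ref{thm:cube} with $\beta=b_+/n$ gives
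\[
\la_k(B) ~\ge~ \sqrt{\la_1^2(B)-4b_+(n-b_+)} ~>~ 0.
\]
Also $k>\binom{n}{b-1}\ge(n+1)\binom{n}{b_--1}$. So Lemma~\ref{lem:balls} gives $\la_1^2(B_*)-\la_k^2(B_*)\ge\gamma_n\, b_-(n+1-b_-)$.

\noi Now let $b$ be fixed, and set $\nu_r=\la_1-2r(1+3\e)n/\la_1$ for $0\le r\le b$. Since $\la_1$ is of order $n$, we have $\nu_r/\la_1\to1$. Hence $\nu_r+2(1+2\e)n/\nu_r\le\nu_{r-1}$ for $1\le r\le b$. By Lemma~\ref{lem:wcube}, we may apply Lemma~\ref{lem:step} with
\[
E_i=-\la_i,\quad z=-\nu_r,\quad D=n,\quad K=\frac{\nu_r}{2},\quad c^2=\frac{\la_1^2-\nu_r^2}{n^2}\le\frac{16b}{n}.
\]
Doing so for $r=1,\dots,b$, we find that $B$ has at least $\big(\frac{\e^4n}{64b}\big)^b\ge k$ eigenvalues which are at least $\nu_b>0$. Therefore $\la_1^2-\la_k^2\le4(1+3\e)bn$. The matching lower bound for $B_*$ follows from Lemma~\ref{lem:balls}, since $k/n^{b-1}\to\infty$.

\noi {\it Corollary~\ref{cor:dom}.} By Lemma~\ref{lem:balls}, the ball has $\sqrt{\la_k/\la_1}\ge1+\big(1-O(n^{-2/3})\big)\frac{2b}{n}$. It remains to prove the upper bounds.

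\noi We have $k\le\binom{n+b}{b}\le2^{G(b/n)n}$, and the function $G(\beta)-\log_2(1+2\beta)$ is increasing. So if $1+2\beta=(700n^3)^{1/n}(1+2b/n)$, then $2^{G(\beta)n}\ge700n^3k$. By Theorem~\ref{thm:dom},
\[
\sqrt{\la_k/\la_1} ~\le~ \big(700n^3\big)^{1/n}\cdot\Big(1+\frac{2b}{n}\Big),
\]
which proves the first formula.

\noi For the second formula, assume first that $b\to\infty$, and let $b_+=b+\lfloor\e b\rfloor$. Then $\binom{n+b_+}{b_+}/\binom{n+b}{b}\ge\big(1+\frac{n}{2b}\big)^{\lfloor\e b\rfloor}$. This is superpolynomial in $n$, since $b\ln\big(1+\frac{n}{2b}\big)$ increases with $b$. So Theorem~\ref{thm:dom} gives $\sqrt{\la_k/\la_1}\le1+2b_+/n$.

\noi If $b$ is fixed, set $z_r=\la_1\big(1-4(1+2\e)/n\big)^{-r}$. By Lemma~\ref{lem:wdom}, we may apply Lemma~\ref{lem:step} for $r=1,\dots,b$ with
\[
E_i=\la_i,\quad z=D=z_r,\quad K=\frac n4,\quad c^2=1-\frac{\la_1}{z_r}\le\frac{12b}{n}.
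\]
This gives $N(z_b)\ge\big(\frac{\e^4n}{48b}\big)^b\ge k$. Hence $\sqrt{\la_k/\la_1}\le\sqrt{z_b/\la_1}=1+(1+2\e+o(1))\frac{2b}{n}$. \eprf

\noi The cylinder mentioned in the introduction is the product of the unit ball in $\R^{n-1}$ with an interval of length $\pi/\sqrt n$. Its first eigenvalue is $(1+o(1))n^2/4$. The first spectral gap of the interval is $3n$. For the ball in $\R^{n-1}$, Lemma~\ref{lem:balls} with $b=2$ gives $\la_{n+1}-\la_1\ge2(n-3)$. So the cylinder also has $\la_{n+1}-\la_1\ge2(n-3)$.

\subsection{Proof of Theorem~\ref{thm:cube}}

\noi For $p,q>0$, let $L(p,q)=\int_0^1p^sq^{1-s}ds$ be the logarithmic mean. It equals $\frac{p-q}{\ln p-\ln q}$ for $p\ne q$. We need to view it as a function of the arithmetic and the geometric means. This function is the classical Schwab--Borchardt mean (see \cite{Carlson}).

\begin{lemma}
\label{lem:mean}
There is a function $M:(0,\infty)^2\to(0,\infty)$ which is concave, homogeneous of degree one and nondecreasing in each variable, such that $L(p,q)=M\big(\frac{p+q}{2},\sqrt{pq}\big)$. The function $\ell(c)=M(1,c)$ satisfies
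\[
\ell(c) ~=~ \frac{\sqrt{1-c^2}}{\artanh\sqrt{1-c^2}}\qquad\text{for } 0<c<1.
\]
\end{lemma}

\noi Given numbers $0=h_1\le h_2\le\dots\le h_N\le z$ with $z>0$, we define, for $t\ge0$,
\[
Z=Z(t)=\sum_{i\le N}e^{t(z-h_i)},\qquad m=m(t)=\frac1Z\sum_{i\le N}h_ie^{t(z-h_i)},\qquad \eta=\eta(t)=\sqrt{\frac NZ}.
\]
The function $m$ is nonincreasing, since $-m'$ is a variance. The next lemma turns an inequality between these quantities into a lower bound on $N$.

\begin{lemma}
\label{lem:int}
Let $\kappa$ and $c$ be continuous functions on $[0,z]$. Assume that $\kappa$ is nonnegative and nonincreasing, that $c$ is nondecreasing, and that $0<c\le1$ on $(0,z]$. If for all $t>0$
\begin{equation}
\label{ineq:key}
\kappa(m)\cdot(1-\eta^2) ~\le~ t\cdot M\big(1+\eta^2,~c(m)+2\eta\big),
\end{equation}
then for any $0<\e<1$,
\[
\ln N ~\ge~ 2\ln\e+\int_0^z\frac{\kappa(s)}{\ell(c(s))}\Big(1-\frac{3\e}{c(s)}\Big)ds.
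\]
\end{lemma}

\noi We turn to the theorem, which is trivial for $\beta=0$. Let $\beta>0$, let $\la=\sqrt{\la_1^2-4\beta(1-\beta)n^2}$, and let $N$ be the number of eigenvalues which are at least $\la$. We will verify (\ref{ineq:key}) with
\[
h_i=\la_1-\la_i,\qquad z=\la_1-\la,\qquad \kappa(s)=\frac{\la_1-s}{n},\qquad c(s)=\frac{\sqrt{\la_1^2-(\la_1-s)^2}}{n}.
\]

\noi Fix $t>0$. Let $g_i=e^{t(\la_i-\la)}$ for $i\le N$, and $g_i=1$ for $i>N$. Then $Z=\sum_{i\le N}g_i$, and $|\ln g_i-\ln g_j|\le t|\la_i-\la_j|$ for all $i,j$. Let $P$ be the set of ordered pairs $(i,j)$ with $\min(i,j)\le N$, and let
\begin{equation}
\label{def:AG}
\mathcal A=\sum_{(i,j)\in P}w_{ij}\,\frac{g_i+g_j}{2},\qquad \mathcal G=\sum_{(i,j)\in P}w_{ij}\sqrt{g_ig_j}.
\end{equation}
We have
\[
\sum_{i\le N}(g_i-1)\la_i ~=~ \sum_{(i,j)\in P}w_{ij}\,\frac{g_i-g_j}{\la_i-\la_j} ~\le~ t\sum_{(i,j)\in P}w_{ij}L(g_i,g_j) ~\le~ t\cdot M(\mathcal A,\mathcal G).
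\]
The first step is the second claim of Lemma~\ref{lem:wcube}, symmetrized in $i$ and $j$. The last step holds because a concave function which is homogeneous of degree one is superadditive.

\noi We now estimate the two ends of this chain. Since $m(0)\ge m(t)$, the left end is
\[
Z\big(\la_1-m(t)\big)-N\big(\la_1-m(0)\big) ~\ge~ (Z-N)(\la_1-m) ~=~ nZ\cdot\kappa(m)(1-\eta^2).
\]
By the first claim of Lemma~\ref{lem:wcube},
\[
\mathcal A ~=~ \sum_{i\le N}g_i\sum_jw_{ij}+\sum_{i\le N<j}w_{ij} ~\le~ nZ+nN ~=~ nZ\cdot(1+\eta^2).
\]
For $\mathcal G$ we apply the third claim of the lemma to the unit vector with coordinates $\sqrt{g_i/Z}$, $i\le N$, for which $\mu=\la_1-m$. Together with the first claim and the Cauchy--Schwarz inequality, this gives
\[
\mathcal G ~=~ \sum_{i,j\le N}w_{ij}\sqrt{g_ig_j}+2\sum_{i\le N<j}w_{ij}\sqrt{g_i} ~\le~ nZ\,c(m)+2n\sqrt{NZ} ~=~ nZ\cdot\big(c(m)+2\eta\big).
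\]
Dividing by $nZ$ proves (\ref{ineq:key}).

\noi It remains to compute the integral in Lemma~\ref{lem:int}. We have $\kappa\,ds=nc\,dc$ and $c(z)=2\sqrt{\beta(1-\beta)}$. Substituting $y=\sqrt{1-c^2}$ in the main term,
\[
\int_0^z\frac{\kappa\,ds}{\ell(c)} ~=~ n\int_{1-2\beta}^1\artanh y\,dy ~=~ nH(\beta)\ln2.
\]
Substituting $c=1/\cosh v$ in the error term,
\[
\int_0^z\frac{\kappa\,ds}{c\,\ell(c)} ~\le~ n\int_0^1\frac{dc}{\ell(c)} ~=~ n\int_0^\infty\frac{v\,dv}{\cosh v} ~\le~ 2n.
\]
Taking $\e=\frac{1}{3n}$, we get $N\ge2^{H(\beta)n}/(9e^2n^2)$. Since $9e^2<67$, the theorem follows. \eprf

\subsection{Proof of Theorem~\ref{thm:dom}}

\noi We may assume $\beta>0$. Let $\rho=1+2\beta$, let $\la=\rho^2\la_1$, and let $N=N(\la)$ be the number of eigenvalues which are at most $\la$. This time we verify (\ref{ineq:key}) with
\[
h_i=\ln\frac{\la_i}{\la_1},\qquad z=\ln\frac{\la}{\la_1},\qquad \kappa(s)=\frac n2,\qquad c(s)=\sqrt{1-e^{-s}}.
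\]
Fix $t>0$, so that $Z=\sum_{i\le N}(\la/\la_i)^t$. Let $g(s)=(\la/s)^{t+1}$, and set
\[
s_i=\min(\la_i,\la),\qquad g_i=g(s_i),\qquad f_i=\int_{s_i}^{\la}g(s)\,ds=\frac{\la}{t}\Big((\la/s_i)^t-1\Big).
\]
The function $\ln g$ is convex, so the average of $g$ between $s_i$ and $s_j$ is at most $L(g_i,g_j)$. Since $|s_i-s_j|\le|\la_i-\la_j|$, it follows that $\frac{f_i-f_j}{\la_j-\la_i}\le L(g_i,g_j)$. Define $P$, $\mathcal A$ and $\mathcal G$ as in (\ref{def:AG}). The sums over $P$ converge absolutely, by the first claim of Lemma~\ref{lem:wdom}. By its second claim,
\[
\frac{n\la}{2t}(Z-N) ~=~ \frac n2\sum_{i\le N}f_i ~=~ \sum_{(i,j)\in P}w_{ij}\,\frac{f_i-f_j}{\la_j-\la_i} ~\le~ M(\mathcal A,\mathcal G).
\]
We have $\sum_{i\le N}g_i\la_i=\la Z$. By Jensen's inequality, $\sum_{i\le N}g_i\la_1=\la\sum_{i\le N}(\la/\la_i)^te^{-h_i}\ge\la Ze^{-m}$. Hence the first and the third claims of the lemma give
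\[
\mathcal A ~\le~ \la Z+\la N ~=~ \la Z\cdot(1+\eta^2),
\]
\[
\mathcal G ~\le~ \la Z\sqrt{1-e^{-m}}+2\sum_{i\le N}\sqrt{g_i\la_i}\sqrt{\la_i} ~\le~ \la Z\cdot\big(c(m)+2\eta\big).
\]
This proves (\ref{ineq:key}).

\noi To compute the integrals, substitute $y=e^{s/2}$. Then $c=\sqrt{y^2-1}/y$ and $1/\ell(c)=y\artanh(1/y)$. We get
\[
\int_0^z\frac{\kappa\,ds}{\ell(c)} ~=~ n\int_1^\rho\artanh\frac1y\,dy ~=~ nG(\beta)\ln2,
\]
\[
\int_0^z\frac{\kappa\,ds}{c\,\ell(c)} ~=~ n\Big(\sqrt{\rho^2-1}\,\artanh\frac1\rho+\arcosh\rho\Big) ~\le~ n(1+\rho) ~\le~ 2n\rho.
\]
Here the first summand in the brackets is at most $1$, since it equals $v/\sinh v$ for $\rho=\coth v$. Lemma~\ref{lem:int} with $\e=\frac{1}{3n\rho}$ now gives
\begin{equation}
\label{ineq:rho}
N(\rho^2\la_1) ~\ge~ \frac{2^{G(\beta)n}}{67n^2\rho^2}.
\end{equation}
This proves the theorem for $\rho\le\sqrt n$.

\noi For $\rho>\sqrt n$ we use a result of Harrell and Hermi \cite[Corollary 2.8]{HH}: if $\overline{\la}_j$ is the average of the first $j$ eigenvalues and $\la\ge(1+4/n)\overline{\la}_j$, then $N(\la)\ge j\big(\la/((1+4/n)\overline{\la}_j)\big)^{n/2}$. Since $(1+4/n)^{n/2}\le e^2$, taking $j=N(\la')$ shows that
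\[
N(\la) ~\ge~ e^{-2}(\la/\la')^{n/2}N(\la')\qquad\text{for all } \la\ge\la'\ge\la_1.
\]
(For $\la<(1+4/n)\la'$ this is trivial.) We take $\la'=n\la_1$ and bound $N(\la')$ by (\ref{ineq:rho}). Since
\[
n\int_{\sqrt n}^\infty\Big(\artanh\frac1y-\frac1y\Big)dy ~=~ \sum_{r\ge1}\frac{n^{1-r}}{2r(2r+1)} ~\le~ 1-\ln2,
\]
we obtain $N(\la)\ge\frac{2}{67e^3n^3}\cdot2^{G(\beta)n}\ge2^{G(\beta)n}/(700n^3)$. \eprf

\noi It may help to point out where the gain comes from. The usual way to apply the sum rules is to bound a divided difference by an arithmetic mean, as in \cite{HH}. In our notation this amounts to replacing $\ell$ by $1$. It gives the Cheng--Yang exponent in $\R^n$, and only $2\beta(1-\beta)\log_2e$ in the cube. The third claims of Lemmas~\ref{lem:wcube} and~\ref{lem:wdom} say that the part of the weighted graph near $\la_1$ has a spectral radius much smaller than the bound on its degrees, and this forces faster growth. The step from a small spectral radius to fast growth is in the spirit of a theorem of Brooks \cite{Brooks}.

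\section{Proofs of the remaining claims}
\label{sec:rest}

\subsubsection*{Proof of Lemma~\ref{lem:wcube}}

\noi Let $A$ be the adjacency matrix of $B$, and let $u_1,u_2,\dots$ be a real orthonormal basis with $Au_i=\la_iu_i$. For $1\le r\le n$, let $X_r$ be the diagonal matrix with $X_r(S,S)=S_r$ for $S\in B$, and let $Y_r=X_rA-AX_r$. Then $Y_r(S,T)=(S_r-T_r)A(S,T)$. So $Y_r$ is antisymmetric and is supported on the edges in direction $r$. These edges form a matching, and hence $\|Y_r\|\le1$. We define
\[
w_{ij} ~=~ \sum_{r=1}^n\langle u_i,Y_ru_j\rangle^2 ~=~ (\la_i-\la_j)^2\sum_{r=1}^n\langle u_i,X_ru_j\rangle^2.
\]
The first claim holds since $\sum_jw_{ij}=\sum_r\|Y_ru_i\|^2\le n$.

\noi The matrix $X_rY_r-Y_rX_r$ has entries $(S_r-T_r)^2A(S,T)$, so these matrices sum to $A$. Evaluating the quadratic forms at $u_i$, we get
\[
\la_i ~=~ 2\sum_r\Big(\la_i\|X_ru_i\|^2-\langle X_ru_i,AX_ru_i\rangle\Big) ~=~ 2\sum_r\sum_j(\la_i-\la_j)\langle u_i,X_ru_j\rangle^2,
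\]
which is the second claim.

\noi For the third claim we use, as in \cite[Lemma 2.1]{Sam}, a vector-valued function on $B$ and a Cauchy--Schwarz inequality weighted by the positive eigenfunction $\phi$ of $\la_1$. Let $F=\sum_ix_iu_iu_i^t$, and let $v(S)$ be the column of $F$ indexed by $S$. Then $\tr(F^2)=1$ and $\tr(AF^2)=\mu$. For each $r$,
\[
\sum_{i,j}x_ix_j\langle u_i,Y_ru_j\rangle^2 ~=~ \tr\big(FY_rFY_r^t\big) ~=~ \sum_{\{S,T\}}2\langle v(S),Y_rv(T)\rangle,
\]
where the last sum is over the edges in direction $r$, labeled so that $S_r=1$. For such an edge $e=\{S,T\}$, let
\[
p_e=\sqrt{\frac{\phi(T)}{\phi(S)}}\cdot v(S),\qquad q_e=\sqrt{\frac{\phi(S)}{\phi(T)}}\cdot v(T).
\]
Since $Y_r$ is antisymmetric and $\|Y_r\|\le1$,
\[
2\langle v(S),Y_rv(T)\rangle ~=~ \langle p_e-q_e,\,Y_r(p_e+q_e)\rangle ~\le~ \|p_e-q_e\|\cdot\|p_e+q_e\|.
\]
Summing over the edges of $B$ in all directions, we have
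\[
\sum_e\|p_e\pm q_e\|^2 ~=~ \sum_{S\in B}\|v(S)\|^2\,\frac{(A\phi)(S)}{\phi(S)}\pm\tr(AF^2) ~=~ \la_1\pm\mu.
\]
By the Cauchy--Schwarz inequality, $\sum_{i,j}w_{ij}x_ix_j\le\sqrt{(\la_1-\mu)(\la_1+\mu)}$. \eprf

\subsubsection*{Proof of Lemma~\ref{lem:wdom}}

\noi Let $u_1,u_2,\dots\in H_0^1(\Omega)$ be a real orthonormal basis of $L^2(\Omega)$ consisting of eigenfunctions, with $u_1>0$. Let $p_{ij}=\int u_i\nabla u_j\in\R^n$. Then $p_{ij}=-p_{ji}$, and we define $w_{ij}=|p_{ij}|^2$. The first claim is Parseval's identity for $\nabla u_i$.

\noi Let $X_r$ be the $r$-th coordinate function. Testing the equation for $u_j$ against $X_ru_i$ and the equation for $u_i$ against $X_ru_j$, and subtracting, gives $(\la_j-\la_i)\int X_ru_iu_j=2\int u_i\partial_ru_j$. In particular, $w_{ij}=0$ if $\la_i=\la_j$. Moreover,
\[
\sum_j(\la_j-\la_i)\Big(\int X_ru_iu_j\Big)^2 ~=~ \int|\nabla(X_ru_i)|^2-\la_i\int X_r^2u_i^2 ~=~ \int u_i^2 ~=~ 1.
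\]
Summing over $r$ gives the second claim.

\noi For the third claim, let $V=\nabla u_1/u_1$, so that $\operatorname{div}V+|V|^2=-\la_1$. For $f\in C_c^\infty(\Omega)$, integration by parts gives the usual ground state identity
\[
\int|\nabla f-fV|^2 ~=~ \int|\nabla f|^2-\la_1\int f^2.
\]
By density, $fV\in L^2$ and the identity holds for all $f\in H_0^1(\Omega)$. Let $q_{ij}=\int u_i(\nabla u_j-u_jV)$. By Parseval's identity, $\sum_i|q_{ij}|^2=\la_j-\la_1$. The difference $p_{ij}-q_{ij}=\int u_iu_jV$ is symmetric in $i$ and $j$, while $p_{ij}$ is antisymmetric. Therefore
\[
\sum_{i,j}x_ix_j|p_{ij}|^2 ~=~ \sum_{i,j}x_ix_j\,p_{ij}\cdot q_{ij} ~\le~ \Big(\sum_{i,j}x_i^2|p_{ij}|^2\Big)^{1/2}\Big(\sum_{i,j}x_j^2|q_{ij}|^2\Big)^{1/2},
\]
and this is the required bound. \eprf

\subsubsection*{Proof of Lemma~\ref{lem:balls}}

\noi We start with the Hamming ball. The asymptotics of $\la_1$ and the following description of the spectrum are known \cite{FT,AS}. The adjacency matrix is an orthogonal direct sum of symmetric tridiagonal blocks $J_l$, $0\le l\le a$, where $J_l$ is repeated $\binom nl-\binom{n}{l-1}$ times. The block $J_l$ is indexed by the levels $l,\dots,a$, has zero diagonal and nonnegative entries, and
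\[
J_l(i-1,i)^2 ~=~ (i-l)(n+1-i-l) ~=~ i(n+1-i)-l(n+1-l).
\]
For $l<n/2$, its eigenvalues are $n-2l-2x$, where $x$ runs over the roots of the Krawtchouk polynomial $K^{(n-2l)}_{a-l+1}$.

\noi Let $\gamma_n=\frac{\la_1^2}{a(n+1-a)}$, so that $\gamma_n\to4$, and let $\theta=\Big(1-\frac{b(n+1-b)}{a(n+1-a)}\Big)^{1/2}$. For $l\ge b$, each entry of $J_l$ is at most $\theta$ times the corresponding entry of $J_0$. So the eigenvalues of $J_l$ satisfy $\la^2\le\theta^2\la_1^2=\la_1^2-\gamma_n\,b(n+1-b)$. The eigenvalues we are counting therefore come from the $\binom{n}{b-1}$ blocks with $l<b$, each of size at most $n+1$.

\noi If $b$ is fixed, these eigenvalues lie in an interval of length $O(1)$. There is an integer between any two consecutive roots of a Krawtchouk polynomial \cite[Section 3.41]{Szego}. Hence each block contributes $O(1)$ eigenvalues.

\noi We pass to the Euclidean ball. Let $\nu=n/2-1$, and let $j_{p,q}$ be the $q$-th positive zero of the Bessel function of order $p$. The eigenvalues are $j_{\nu+l,q+1}^2$ for $l,q\ge0$, with multiplicity $d_l$, the dimension of the space of homogeneous harmonic polynomials of degree $l$. We use the following standard facts \cite[Chapter XV]{Watson}: the zero $j=j_{\nu,1}$ satisfies $\nu<j=\nu+O(\nu^{1/3})$, and for $p\ge\frac12$ consecutive zeros differ by at least $\pi$. The first fact gives the asymptotics of $\la_1=j^2$.

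\noi The radial operator in degree $l$ exceeds the one in degree $0$ by the potential $l(l+2\nu)/|x|^2$, which is at least $l(l+2\nu)$ in the unit ball. Hence $j_{\nu+l,1}^2\ge j^2+l(l+2\nu)\ge(j+l\nu/j)^2$, and so
\[
j_{\nu+l,q+1} ~\ge~ j+\frac{\nu}{j}\,(l+2q).
\]
Finally, $\sum_{l+2q\le b-1}d_l=\binom{n+b-1}{b-1}$, the dimension of the space of polynomials of degree at most $b-1$. So for larger $k$ we have $\sqrt{\la_k}\ge j+\nu b/j$, as claimed. \eprf

\subsubsection*{Proof of Lemma~\ref{lem:step}}

\noi Let $N=N(z)$, $\omega=D/K$, and $x_i=\max\big(z-(1+\e)\omega-E_i,\,0\big)$. Symmetrizing the second assumption, we get
\[
2K\|x\|^2 ~\le~ \sum_{i,j}w_{ij}\,\frac{x_i^2-x_j^2}{E_j-E_i}.
\]
For $i,j\le N$ the fraction is at most $x_i+x_j$. The norm of a nonnegative symmetric matrix equals its largest eigenvalue. So these pairs contribute at most $2\sum_{i,j\le N}w_{ij}x_i\le2cD\|x\|\sqrt N$.

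\noi If $j>N$ and $x_i\ne0$, then $x_j=0$ and $E_j-E_i\ge(1+\e)\omega$. So the remaining pairs contribute at most $\frac{2D\|x\|^2}{(1+\e)\omega}=\frac{2K\|x\|^2}{1+\e}$. Together these estimates give $\|x\|\le\frac{1+\e}{\e}\,c\,\omega\sqrt N$. The claim follows, since $\|x\|^2\ge\e^2\omega^2\cdot N\big(z-(1+2\e)\omega\big)$. \eprf

\subsubsection*{Proof of Lemma~\ref{lem:mean}}

\noi Starting from $x_0,y_0>0$, let $x_{r+1}=(x_r+y_r)/2$ and $y_{r+1}=\sqrt{x_{r+1}y_r}$. Both new numbers lie between $x_r$ and $y_r$, and $|x_{r+1}-y_{r+1}|\le|x_r-y_r|/2$. So the two sequences have a common positive limit, which we call $M(x_0,y_0)$. The arithmetic and the geometric means are concave, homogeneous and nondecreasing. By induction, so are $x_r$ and $y_r$ as functions of $(x_0,y_0)$, and hence so is $M$.

\noi Let $p=ye^v$ and $q=ye^{-v}$, and start from $(x_0,y_0)=(y\cosh v,y)$. By induction, $x_r=y_r\cosh(v/2^r)$ and $y_r=y\prod_{s=1}^r\cosh(v/2^s)$. The limit is $y\sinh v/v=L(p,q)$. Taking $y=c=1/\cosh v$ gives $\ell(c)=\tanh v/v$, which is the stated formula. \eprf

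\subsubsection*{Proof of Lemma~\ref{lem:int}}

\noi The function $Z$ increases from $N$ to infinity. So there is $t_0>0$ with $\eta(t_0)=\e$, and $\eta(t)\le\e$ for $t\ge t_0$. Let
\[
\tau(s) ~=~ \frac{\kappa(s)(1-\e^2)}{M\big(1+\e^2,~c(s)+2\e\big)}.
\]
This function is continuous and nonincreasing on $[0,z]$. By (\ref{ineq:key}) and the monotonicity of $M$, we have $t\ge\tau(m(t))$ for all $t\ge t_0$.

\noi Let $\Phi(t)=\ln Z-t(z-m)=\ln\big(\sum_{i\le N}e^{-th_i}\big)+tm$. Then $\Phi'=tm'$. Since $h_1=0$, we have $\Phi\ge0$, and $m(t)\to0$ as $t\to\infty$. Writing $m_0=m(t_0)$, we get
\[
\Phi(t_0) ~\ge~ \int_{t_0}^\infty t\cdot\big(-m'(t)\big)\,dt ~\ge~ \int_{t_0}^\infty\tau(m(t))\cdot\big(-m'(t)\big)\,dt ~=~ \int_0^{m_0}\tau(s)\,ds.
\]
For $s\ge m_0$ we have $t_0\ge\tau(m_0)\ge\tau(s)$. Therefore
\[
\ln N-2\ln\e ~=~ \ln Z(t_0) ~=~ \Phi(t_0)+t_0(z-m_0) ~\ge~ \int_0^z\tau(s)\,ds.
\]
Finally, for $0<c\le1$ we have $1+\e^2\le1+2\e/c$. By monotonicity and homogeneity, $M(1+\e^2,c+2\e)\le(1+2\e/c)\,\ell(c)$. Hence, on $(0,z]$,
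\[
\tau ~\ge~ \frac{\kappa}{\ell(c)}\cdot\frac{1-\e^2}{1+2\e/c} ~\ge~ \frac{\kappa}{\ell(c)}\Big(1-\frac{3\e}{c}\Big),
\]
which completes the proof. \eprf

\end{document}
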